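\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}

\title{Joint Coding of Information and Energy in Networks That Obey the Second Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay can be powered by the signal it receives. Existing capacity results for such relays balance energy but not entropy, so that noise is both harvested and removed at no cost. This paper imposes the second law of thermodynamics at every node. The setting is one source and one destination in a network of independent discrete memoryless links, with classical nodes that share a temperature and have unlimited storage. For multi-hop channels, and for all trees with links in either direction, the capacity-energy region is found in single-letter form. It is attained by \emph{separation}, which decodes on every link and routes message and work as two flows. On any network of $N$ passive links, separation is optimal to within a factor $8+4\ln N$. The logarithm is necessary: on explicit passive networks powered only at the destination, a code that mixes the message with the energy flow beats the best separation rate by a factor of at least $\frac14\log_2(N/7)$. Network coding therefore has an unbounded gain for a single unicast session. Finally, when the links are passive and only the source is powered, the minimum energy per bit is $(1/\eta-1)k_BT\ln2$, where $\eta$ is the largest product of strong data processing constants along a path from source to destination.
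\end{abstract}

\section{Introduction}

The energy that carries a message to a relay can be used again to carry it further. Passive RFID tags and wirelessly powered sensors rely on this kind of reuse. In a network of such devices, information and energy travel over the same links. The basic design question is whether the two can be handled as separate flows, or whether they must be coded together.

The trade-off on one link was described in \cite{varshney,grover}. Fouladgar and Simeone \cite{fs} extended it to the multiple access channel and to a two-hop channel with a harvesting relay, and argued that energy transfer requires new kinds of coordination among nodes. Later work treated two-way exchange \cite{popovski}, relays with finite batteries \cite{bafghi}, and joint routing of data and energy over orthogonal channels \cite{gurakan}. These models keep an account of energy alone. The relay of \cite{fs}, for instance, collects power from a purely thermal input, and it erases the channel noise for free. At a positive temperature $T$, the second law forbids both. The correction is of order $k_BT$ per bit, which is also the scale of Shannon's minimum energy per bit in thermal noise.

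On the thermodynamic side, Landauer \cite{landauer} argued that communication has no universal minimum cost once the signal energy is recycled. For a single channel, there are results on the work needed to implement it \cite{faist}, on the relation between its capacity and extractable work \cite{hsieh}, and on its entropy production \cite{tasnim,freitas}. It is also known that noisy reversible circuits decay to equilibrium \cite{abin}, and that local processing can waste the free energy held in correlations \cite{boyd}. We are not aware of a coding theorem for networks in which every node is subject to the second law.

This paper gives such theorems for one source and one destination joined by independent discrete memoryless links. Without energy constraints, link-by-link decoding and routing achieve the capacity of any such network \cite{song}, and the familiar gains of network coding involve several destinations \cite{acly} or several sessions \cite{zll}. Our main finding is that the second law changes this conclusion. The results are the following.
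\begin{itemize}
\item \textbf{Multi-hop channels with harvesting relays:} Sec.~\ref{sec:tree} determines the capacity-energy region of every tree network, with any number of hops and with or without feedback links. Separation is optimal there. For two hops, the constraints of \cite{fs} reappear as $T\to0$.
\item \textbf{General networks:} Sec.~\ref{sec:general} shows that the largest gain of joint coding over separation, among networks of at most $N$ passive links, is $\Theta(\log N)$. The lower bound uses an explicit zero-error code, on a network powered at the destination, in which the same transmitted bit serves both as data and as fuel. For passive networks powered only at the source, the minimum energy per bit is found exactly.
\end{itemize}

\section{Networks With Harvesting Nodes}\label{sec:model}

Information is measured in bits, and energy in units of $k_BT\ln2$. We use the standard resource model of classical thermodynamics \cite{janzing,ho}.

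A \emph{register} is a variable with a finite alphabet and a positive \emph{reference} probability mass function (pmf) $\gamma$. This is its equilibrium law, $\gamma(x)\propto2^{-\mathcal E(x)}$, where $\mathcal E(x)$ is the energy of symbol $x$. The reference of several registers is the product of their references. A \emph{bit} is a binary register with uniform reference.

A \emph{free operation} is a channel that consumes one register, produces another, and maps the first reference to the second. Such channels describe what can be done with a heat bath and no work. Examples are discarding a register, drawing a fresh uniform bit, and adding one bit into another modulo two.

Work is kept in \emph{stores}. A store of size $\omega>0$ is a binary register with $\gamma(\mathrm{full})=2^{-\omega}$, and a store of size zero is always full. Thus a bit known to be zero holds one unit of work.

A network is a finite directed graph with $N$ links, a source $s$ and a destination $d\ne s$. Cycles and parallel links are allowed. A link $e=(v,v')$, with $v\neq v'$, is a discrete memoryless channel $p_e(y|x)$ from a register with reference $\gamma_e$ to a register with reference $\gamma'_e$. Different links have independent noise. A link is \emph{passive} if it is itself a free operation. The sets of links into and out of $v$ are $\In(v)$ and $\Out(v)$. Node $v$ has a fixed supply $P_v\ge0$ and must deliver work at rate $B_v\ge0$ to a local load.

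An $(n,\epsilon)$ code for the rate $R\geq0$ and the loads $\mathbf B=(B_v)$ consists of:
\begin{itemize}
\item an initial state, in which each node $v$ holds a full store of size $n(P_v+\epsilon)$, and $s$ also holds a message $M$ of $\lfloor n(R-\epsilon)^+\rfloor$ independent uniform bits;
\item for each node and each of $n$ slots, a free operation that turns all that the node holds into the inputs of its outgoing links and a register that it keeps. The link outputs are delivered at the end of the slot;
\item for each node $v$, a final free operation that produces a store of size $n(B_v-\epsilon)^+$ and, if $v=d$, a string of bits $\hat M$ of the same length as $M$.
\end{itemize}
With probability at least $1-\epsilon$, all final stores must be full and $\hat M=M$. The \emph{capacity-energy region} $\mathcal C$ is the set of pairs $(R,\mathbf B)$ for which such codes exist for every $\epsilon>0$ and all large $n$.

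\subsection{Separation}

For a link $e$, choose a pmf $p(u_e,x_e)$ with a finite auxiliary variable $U_e$, and let $Y_e$ be the resulting output. Define
\begin{equation}\label{eq:FG}
\begin{aligned}
F_e&=D(p_{X_e|U_e}\|\gamma_e\,|\,p_{U_e}),\\
G_e&=D(p_{Y_e|U_e}\|\gamma'_e\,|\,p_{U_e}),\qquad c_e=I(U_e;Y_e).
\end{aligned}
\end{equation}
The first two quantities are the free energies of the input and the output for an observer who knows $U_e$. By the support lemma \cite{egk}, $|\mathcal U_e|\le|\mathcal X_e|+1$ values suffice.

The \emph{separation region} $\mathcal S$ is the set of nonnegative pairs $(R,\mathbf B)$ for which there are such pmfs, and an $s$--$d$ flow $(r_e)$ of value $R$, with
\begin{subequations}\label{eq:S}
\begin{gather}
0\le r_e\le c_e,\\
B_v+\sum_{e\in\Out(v)}(F_e-r_e)\le P_v+\sum_{e\in\In(v)}(G_e-r_e)\label{eq:bal}
\end{gather}
\end{subequations}
for all $e$ and $v$.

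\begin{lem}\label{lem:ach}
For every network, $\mathcal S\subseteq\mathcal C$.
\end{lem}
\begin{IEEEproof}
A code for link $e$ can carry $r_e$ bits per slot, while its encoder spends work $F_e-r_e$ and its decoder recovers work $G_e-r_e$. The message is routed over these codes. The details are in Appendix~A.
\end{IEEEproof}

It is useful to view a link as a pipe of capacity $c_e$, which costs its transmitter $a_e$ and pays its receiver $b_e$, where
\begin{equation}\label{eq:ab}
\begin{aligned}
a_e&=F_e-c_e=D(p_{X_e}\|\gamma_e)+I(U_e;X_e)-c_e,\\
b_e&=G_e-c_e=D(p_{Y_e}\|\gamma'_e).
\end{aligned}
\end{equation}
Both are nonnegative. By data processing, $b_e\le a_e$ on a passive link. The next lemma says that the pipe may be opened for a fraction $\theta_e$ of the time and divided between message and work.

\begin{lem}\label{lem:pipe}
Fix the pmfs and an $s$--$d$ flow $r$ of value $R$. Suppose that $\theta_e\in[0,1]$ and $w_e\ge0$ satisfy $w_e+r_e\le\theta_ec_e$ for all $e$, and that for all $v$
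\begin{equation}\label{eq:pipe}
B_v+\!\!\sum_{e\in\Out(v)}\!\!(\theta_ea_e+w_e)\le P_v+\!\!\sum_{e\in\In(v)}\!\!(\theta_eb_e+w_e).
\end{equation}
Then $(R,\mathbf B)\in\mathcal S$.
\end{lem}
\begin{IEEEproof}
Drop the index $e$, and write $w+r=\theta\tau c$ with $\tau\in[0,1]$. Mix three modes, which the new auxiliary variable $U'$ identifies. With probability $1-\theta$, draw $X\sim\gamma$. With probability $\theta(1-\tau)$, draw $X\sim p_X$. With probability $\theta\tau$, draw $(U,X)$ and include $U$ in $U'$. The new parameters satisfy
\[
F'=\theta D(p_X\|\gamma)+\theta\tau I(U;X)\le\theta a+\theta\tau c,
\]
as well as $G'\ge\theta b+\theta\tau c$ and $c'\ge\theta\tau c$. Hence \eqref{eq:S} holds.
\end{IEEEproof}

\subsection{Cut-Set Bound}

An arbitrary code can hold free energy in correlations between distant nodes, and can spread the message over shares that each look thermal. The following bound allows for both. For a node set $A$, let $c(A)$ be the sum of $c_e$ over the links that enter $A$ from outside. Put
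\begin{equation}\label{eq:sigma}
\begin{aligned}
\mu_v&=P_v-B_v+\sum_{e\in\In(v)}b_e-\sum_{e\in\Out(v)}a_e,\\
\sigma(A)&=c(A)+\sum_{v\in A}\mu_v .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:cut}
If $(R,\mathbf B)\in\mathcal C$, then there is one choice of pmfs such that, for all node sets $A$:
\begin{itemize}
\item[(i)] $c(A)\ge R$ if $s\notin A$ and $d\in A$;
\item[(ii)] $\sigma(A)\ge0$;
\item[(iii)] $\sigma(A)\ge R$ if $s\notin A$ and every directed path from $s$ to $d$ meets $A$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
For each use of a link, take as auxiliary variable the message together with every other register in the network. This choice does not depend on $A$. The calculation is in Appendix~B.
\end{IEEEproof}

We will combine this lemma with Gale's theorem \cite{gale}. Given capacities $c_e\ge0$ and reals $\mu_v$, it states that there is $w$ with $0\le w_e\le c_e$ and
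\[
\sum_{e\in\Out(v)}w_e-\sum_{e\in\In(v)}w_e\le\mu_v\quad\text{for all }v
\]
if and only if $c(A)+\sum_{v\in A}\mu_v\ge0$ for all $A$.

\section{Multi-Hop Channels With Harvesting Relays}\label{sec:tree}

Call a network a \emph{tree} if it becomes one when the directions and multiplicities of its links are ignored. This covers multi-hop channels of any length. It also covers reverse links, which may bring power or feedback, and side branches with their own supplies and loads.

\subsection{Capacity-Energy Region}

\begin{thm}\label{thm:tree}
For every tree network, whether or not its links are passive, $\mathcal C=\mathcal S$.
\end{thm}

Consider two forward hops without loads, with supplies $P_1$ at the source and $P_2$ at the relay. By the theorem, the capacity is the largest $R$ such that
\begin{equation}\label{eq:twohop}
\begin{gathered}
R\le\min\{I(U_1;Y_1),I(U_2;Y_2)\},\\
F_1\le P_1+R,\qquad F_2\le G_1+P_2
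\end{gathered}
\end{equation}
for some pmfs. Return to physical units, set the lowest symbol energies to zero, and let $T\to0$ with the channels fixed. The entropy terms in the second line of \eqref{eq:twohop} vanish, and what remains are the two mean-energy constraints of \cite[Theorem~2]{fs}.

\begin{IEEEproof}
By Lemma~\ref{lem:ach}, only the converse is needed. Let $(R,\mathbf B)\in\mathcal C$, and take the pmfs of Lemma~\ref{lem:cut}. By (i), each hop of the tree path from $s$ to $d$ has total forward capacity at least $R$. So there is a flow $r\le c$ of value $R$ on the forward links of this path. Define $r(A)$ in the same way as $c(A)$.

We claim that $\sigma(A)\ge r(A)$ for all $A$. Both sides add over the connected components of $A$, so we may take $A$ connected. It then meets the path in a segment, if at all. If it meets the path and $s\notin A$, then $r(A)=R$, and (iii) applies. Otherwise $r(A)=0$, and (ii) applies.

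Gale's theorem with capacities $c_e-r_e$ now gives $w$ that satisfies \eqref{eq:pipe} with all $\theta_e=1$. Lemma~\ref{lem:pipe} completes the proof.
\end{IEEEproof}

\subsection{Example}

Let the two hops be binary symmetric channels between bits, with crossover probabilities $p_1,p_2\in(0,1/2)$, and let $P_1\ge1$. All symbols have the same energy. If only energy is counted, a relay with $P_2=0$ therefore achieves the smaller of the two link capacities.

Let $H_b$ be the binary entropy function, and let $*$ denote binary convolution. Mrs.\ Gerber's lemma \cite{egk} gives $G_2\le\Gamma(F_2)$, where
\[
\Gamma(F)=1-H_b\big(p_2*H_b^{-1}((1-F)^+)\big).
\]
Equality holds, with $c_2=G_2$, when $U_2$ is uniform on $\{0,1\}$ and $X_2$ is $U_2$ plus independent binary noise. With $C_1=1-H_b(p_1)$, formula \eqref{eq:twohop} gives the capacity
\[
\min\{C_1,\ \Gamma(C_1+P_2)\}.
\]

For $P_2=0$ this equals $1-H_b(p_1*p_2)$. \emph{On these channels, no unpowered relay does better than a piece of wire.} For $p_1=p_2=p$, the classical capacity is reached exactly when $P_2\ge H_b(p)$. With a smaller supply, the optimal scheme above adds noise to the relay's codeword, because a noisy signal takes less work to prepare than a clean one.

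\section{General Networks}\label{sec:general}

In a general network, Lemma~\ref{lem:cut} provides a message flow and a work flow that each fit into the pipes. Separation needs the two to fit together. Slowing both down is not an immediate remedy, since keeping a lossy pipe open consumes work that must itself be transported.

\subsection{Capacity-Energy Region}

\begin{thm}\label{thm:approx}
In every network, $(0,\mathbf B)\in\mathcal C$ if and only if $(0,\mathbf B)\in\mathcal S$. If all $N$ links are passive, then
\begin{equation}\label{eq:approx}
\mathcal S\subseteq\mathcal C\subseteq(8+4\ln N)\,\mathcal S,
\end{equation}
where the factor multiplies both $R$ and $\mathbf B$, and the supplies are unchanged.
\end{thm}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:cut}(ii), Gale's theorem, and Lemmas~\ref{lem:ach} and~\ref{lem:pipe}.

For \eqref{eq:approx}, assign a price $\lambda_v\ge0$ to work at each node. For $e=(v,v')$, define the profit
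\[
\pi_e(\lambda)=\lambda_{v'}b_e-\lambda_va_e+(\lambda_{v'}-\lambda_v)^+c_e .
\]
Integrating \eqref{eq:sigma} over the sets $A_t=\{v:\lambda_v>t\}$ gives
\begin{equation}\label{eq:int}
\int_0^\infty\!\sigma(A_t)\,dt=\sum_v\lambda_v(P_v-B_v)+\sum_e\pi_e(\lambda).
\end{equation}
A routed message displaces useful work only where it climbs to a higher price. Appendix~C uses \eqref{eq:int} to bound the total climb and to conclude.
\end{IEEEproof}

\subsection{Example}

Work alone can thus be routed without loss, and so can a message whose nodes have ample power. We now show that the two together cannot, and that the order of the factor in \eqref{eq:approx} is correct.

A \emph{selector of order $q$} is a link that takes $q$ bits and outputs one of them, chosen uniformly, without revealing which. A \emph{wire} is a selector of order one. Selectors are passive, and
\begin{equation}\label{eq:sel}
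F_e\ge qG_e .
\end{equation}
Indeed, if $X=(X_1,\dots,X_q)$ is the input, then $H(Y|U)\ge\frac1q\sum_jH(X_j|U)\ge\frac1qH(X|U)$.

Fix $k\ge1$ and let $L=2^k-1$. The network $\mathcal N_k$ has nodes $d$ and $z$, and a \emph{stage} of three nodes $f_\ell,g_\ell,h_\ell$ for each $\ell=1,\dots,L$. The source is $s=f_1$, and we write $f_{L+1}=d$. The links are:
\begin{itemize}
\item for each stage, a wire $f_\ell\to g_\ell$, a selector $g_\ell\to h_\ell$ of order two, and wires $h_\ell\to f_\ell$ and $h_\ell\to f_{\ell+1}$;
\item two \emph{power wires} into each $g_\ell$. They come from $f_{2\ell}$ and $f_{2\ell+1}$ if $\ell<2^{k-1}$, and both come from $d$ otherwise;
\item a selector $d\to z$ of order $2^k$, and wires from $z$ to $d$ and to every $h_\ell$.
\end{itemize}
There are $N=7L+2<7\cdot2^k$ links. The only supply is $P_d=2^{k+1}$, and there are no loads. Power moves from the leaves of a binary tree of stages toward its root, while the message has to cross every stage.

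\begin{thm}\label{thm:gain}
On $\mathcal N_k$, the rate $R=1$ is achievable with zero error, whereas every rate in $\mathcal S$ is at most $4/k$. The capacity therefore exceeds the best separation rate by a factor of at least $\frac14\log_2(N/7)$.
\end{thm}
\begin{IEEEproof}
\emph{Separation.} Set $\lambda_d=1$ and $\lambda_z=2^k$. For $0\le j<k$ and $2^j\le\ell<2^{j+1}$, set
\[
\lambda_{g_\ell}=2^{k-1-j},\qquad\lambda_{f_\ell}=\lambda_{h_\ell}=2^{k-j}.
\]
Every link $(v,v')$ of order $q$ has $\lambda_{v'}\le q\lambda_v$. Since $G_e\ge c_e\geq r_e$, inequality \eqref{eq:sel} gives
\[
\lambda_v(F_e-r_e)-\lambda_{v'}(G_e-r_e)\ge(q-1)\lambda_vr_e .
\]
The selector $g_\ell\to h_\ell$ is the only link that leaves the set formed by $f_\ell$, $g_\ell$ and stages $1,\dots,\ell-1$. It therefore has $r_e\ge R$. Adding the constraints \eqref{eq:bal} with weights $\lambda_v$ yields
\[
2^{k+1}\ge R\sum_{\ell=1}^L\lambda_{g_\ell}=R\,k\,2^{k-1},
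\]
so that $R\le4/k$.

\emph{Joint coding.} In each slot, $d$ converts its supply into $2^{k+1}$ zeros (see Appendix~A). It sends $2^k$ of them on its power wires and $2^k$ into its selector, so $z$ receives a zero. All the other operations consist of adding one bit into another, drawing uniform bits, and discarding bits. They are therefore free.

The source takes up one message bit per slot. In the same slot, $z$ draws uniform \emph{pads} $Z_1,\dots,Z_L$ for that bit and adds them all into its zero. It sends $Z_\ell$ to $h_\ell$ and the sum to $d$, where they are kept until needed.

Fix a stage $\ell$, and let $K_t$ be the data bit that $f_\ell$ takes up in slot $t$. Just before handling $K_t$, each of $f_\ell$ and $g_\ell$ holds one copy of $K_{t-1},K_{t-2},K_{t-3}$.
\begin{enumerate}
\item In slot $t$, node $f_\ell$ also has a second copy of $K_{t-3}$, just returned by $h_\ell$. It computes
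\[
(K_t,K_{t-3},K_{t-3})\mapsto(K_t,\ K_t\oplus K_{t-3},\ 0).
\]
It keeps the first bit and sends the second to $g_\ell$. It sends the zero on its power wire, or discards it if $\ell=1$.
\item In slot $t+1$, node $g_\ell$ uses the two zeros from its power wires to compute
\[
(K_{t-3},K_t\oplus K_{t-3},0,0)\mapsto(K_{t-3},K_t,K_t,K_t).
\]
It discards the first bit, keeps the second, and puts the last two into the selector, which must output $K_t$.
\item In slot $t+2$, node $h_\ell$ takes the matching pad and computes
\[
(K_t,Z_\ell)\mapsto(K_t,\ K_t\oplus Z_\ell).
\]
It returns the first bit to $f_\ell$. It sends the second to $f_{\ell+1}$, where it is the data bit of slot $t+3$.
\end{enumerate}
These steps restore the assumed copies and put a zero on every power wire in every slot. To start, each node prepares the bits it would hold had the scheme already been running with all message bits and pads equal to zero. The number of zeros needed does not depend on $n$, so the allowance $n\epsilon$ covers it. Once the message is exhausted, the source feeds in fresh uniform bits.

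After $3L$ slots, each message bit reaches $d$ with $Z_1\oplus\dots\oplus Z_L$ added to it. The destination removes this sum using the bit from $z$. Hence up to $n-3L$ bits are delivered without error.
\end{IEEEproof}

The bit that crosses a selector is already known at $f_\ell$, so it can be turned back into a unit of work there. The same bit is new to $h_\ell$, which imprints it on a random pad and so avoids the cost of a copy. The erasure in step~1 is Bennett's uncomputation \cite{bennett}, and writing into memory of unknown content is familiar from catalytic computation \cite{buhrman}. Reversible circuits also underlie the multiple-unicast gains of \cite{zll}. Here their effect is that \emph{one transmitted bit is both data and fuel, in every stage}. This is a much stronger form of coordination than the joint choice of input pmfs found in \cite{fs}.

\subsection{Energy per Bit}

The strong data processing constant \cite{ag} of a passive link is
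\[
\eta_e=\sup_{p_X\ne\gamma_e}\frac{D(p_Y\|\gamma'_e)}{D(p_X\|\gamma_e)}\le1 .
\]
Let $\eta^*_v$ be the largest product of these constants along a directed path from $s$ to $v$. We set $\eta^*_s=1$, and $\eta^*_v=0$ if there is no such path. Path products of this kind are known as upper bounds on information flow \cite{es,pw}. In our setting they give an exact cost.

\begin{thm}\label{thm:ebit}
Suppose that all links are passive, that $\eta^*_d>0$, and that the only supply is $P_s=P$. Let $C(P)$ be the capacity without loads. Then, in units of $k_BT\ln2$ per bit,
\[
\inf_{P>0}\frac{P}{C(P)}=\frac1{\eta^*_d}-1 .
\]
\end{thm}
In these networks, Landauer's communication at vanishing cost \cite{landauer} is thus possible exactly when $\eta^*_d=1$.

\begin{IEEEproof}
For the converse, take the pmfs of Lemma~\ref{lem:cut} and let $\lambda_v=1/\max\{\eta^*_v,\eta^*_d\}$. Consider $e=(v,v')$. If $\lambda_{v'}\le\lambda_v$, then $\pi_e(\lambda)\le0$ because $b_e\le a_e$. Otherwise $\lambda_v=1/\eta^*_v$, and $\eta^*_{v'}\ge\eta^*_v\eta_e$ gives $\lambda_{v'}\eta_e\le\lambda_v$. Since $G_e\le\eta_eF_e$, we again have $\pi_e(\lambda)=\lambda_{v'}G_e-\lambda_vF_e\le0$. The right side of \eqref{eq:int} is therefore at most $P$. For $1\le t<\lambda_d$, the set $A_t$ contains $d$ and not $s$. By Lemma~\ref{lem:cut}, the left side is at least $R(\lambda_d-1)$.

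For achievability, use on-off signaling along a best path, and give all other links their reference inputs. On each link of the path, fix an input pmf whose divergence ratio $\eta'_e>0$ is close to $\eta_e$. Use it with probability $\delta_e$, use $\gamma_e$ otherwise, and let $U_e$ indicate the choice. Then $F_e$ is proportional to $\delta_e$, $G_e=\eta'_eF_e$, and $b_e=O(\delta_e^2)$. Choose the $\delta_e$ so that the first link has $F_e=\delta$, and each later $F_e$ equals the preceding $G_e$. Then \eqref{eq:S} holds with $R=\delta\prod_e\eta'_e-O(\delta^2)$ and $P=\delta-R$. Let $\delta\to0$ and then $\eta'_e\to\eta_e$.
\end{IEEEproof}

\section{Conclusions}

When harvesting nodes obey the second law, a single message and the work that supports it can be routed separately on any tree of discrete memoryless links. On general networks of $N$ passive links, coding them together can gain a factor of order $\log N$, and no more. The exact region of a general network remains open. So does the extension to continuous alphabets, and to multiple access and broadcast links.

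\appendices

\section*{Appendix A: Proof of Lemma~\ref{lem:ach}}

\emph{Completing a kernel.} We use a standard fact (cf.\ \cite{faist}). Let $Q(y|x)$ be a substochastic matrix between registers with references $\gamma$ and $\gamma'$, such that
\begin{equation}\label{eq:compl}
\sum_x\gamma(x)Q(y|x)\le2^{\omega-\omega'}\gamma'(y)\quad\text{for all }y.
\end{equation}
Attach a store of size $\omega$ to the input and one of size $\omega'$ to the output. Then some free operation maps $(x,\mathrm{full})$ to $(y,\mathrm{full})$ with probability at least $Q(y|x)$.

To see this, extend $Q$ by zero to the other states of the stores. By \eqref{eq:compl}, the image of the input reference lies below the output reference. Distribute the missing mass of each row in proportion to the difference between the two. In particular, full stores can be split, merged, and converted into zeros.

\emph{One link.} Fix $p(u,x)$ and $\delta>0$, and let $r<I(U;Y)$ or $r=0$. Let the index $j$ consist of $mr+O(1)$ uniform bits, or of none if $r=0$. Given a codeword $u^m(j)$, draw $X^m\sim\prod_ip(x_i|u_i(j))$. By random coding and the law of large numbers, there are codebooks and decoders $\hat\jmath$ for which, with probability tending to one,
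\begin{align}
\hat\jmath(Y^m)&=j,\label{eq:a1}\\
p(X^m|u^m(j))&\le2^{m(F+\delta)}\gamma(X^m),\label{eq:a2}\\
p(Y^m|u^m(j))&\ge2^{m(G-\delta)}\gamma'(Y^m).\label{eq:a3}
\end{align}
Let $\mathcal D_j$ be the set of inputs $x^m$ that are decoded as $j$ with probability greater than $1/2$. These sets are disjoint. By Markov's inequality, $X^m\in\mathcal D_j$ with probability tending to one.

For the encoder, let $Q(x^m|j)=p(x^m|u^m(j))$ if $x^m\in\mathcal D_j$ and \eqref{eq:a2} holds, and let it be zero otherwise. At most one $j$ contributes to each $x^m$. So \eqref{eq:compl} holds for large $m$ with $\omega=m(F-r+2\delta)$ and $\omega'=0$.

For the decoder, let $Q(j|y^m)=1$ if \eqref{eq:a1} and \eqref{eq:a3} hold, and let it be zero otherwise. Then
\[
\sum_{y^m}\gamma'(y^m)Q(j|y^m)\le2^{-m(G-\delta)} .
\]
So \eqref{eq:compl} holds for large $m$ with $\omega=2m\delta$ and $\omega'=m(G-r)$. With probability tending to one, the two completed operations deliver $j$ and a full store.

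\emph{The network.} Removing cycles from the flow does not affect \eqref{eq:bal}. Scaling the flow slightly down changes the rate and \eqref{eq:bal} by amounts that $\epsilon$ absorbs. We may thus assume that the flow is a sum of path flows, and that each link has $r_e<c_e$ or $r_e=0$.

Use a large, fixed number of blocks of length $m$. Cut the message into packets, one per path and block, and advance each packet by one link per block. Fill vacant positions with fresh uniform bits. Every link code then carries a uniform index unless an earlier one has failed.

By \eqref{eq:bal}, the supply and the work recovered in one block pay for the load and the encoders of the next, up to $O(m\delta)$. For small $\delta$ and many blocks, the allowance $n\epsilon$ covers this shortfall and the first block, and the rate lost to the pipeline is negligible. The union bound, with $m\to\infty$, finishes the proof.

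\section*{Appendix B: Proof of Lemma~\ref{lem:cut}}

For a collection of registers $S$ and a random variable $W$, let
\[
\Phi(S|W)=D(p_{SW}\|\gamma_S\,p_W)=\mathrm E\Big[\log_2\frac1{\gamma_S(S)}\Big]-H(S|W).
\]
This quantity does not increase if a free operation acts on $S$, or if any channel acts on $W$. It also satisfies
\begin{equation}\label{eq:chain}
\begin{aligned}
\Phi(S,X|W)&=\Phi(S|W)+\Phi(X|S,W),\\
\Phi(S|W,Y)&=\Phi(S|W)+I(S;Y|W).
\end{aligned}
\end{equation}
If an event has probability at least $1-\epsilon$ under $p_{SW}$ and probability $2^{-\omega}$ under $\gamma_Sp_W$, then data processing gives
\begin{equation}\label{eq:fano}
\Phi(S|W)\ge(1-\epsilon)\omega-1 .
\end{equation}

\emph{Auxiliary variables.} Take a sequence of codes with $\epsilon\to0$ and $n\to\infty$. Within each slot, let the nodes act first, and then let the links act one at a time. A link input belongs to its transmitter until the link acts, at which point it is replaced by an output that belongs to the receiver. Below, $M$ denotes an extra copy of the message, with uniform reference, which no node holds and which never changes.

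Just before the $i$th use of link $e$, let $U_{e,i}$ consist of $M$ and all registers in the network other than the input $X_{e,i}$. Then $U_{e,i}-X_{e,i}-Y_{e,i}$ is a Markov chain. Draw $i$ uniformly, and set $U_e=(i,U_{e,i})$ and $X_e=X_{e,i}$. This gives
\begin{equation}\label{eq:avg}
\begin{gathered}
nF_e=\sum_i\Phi(X_{e,i}|U_{e,i}),\quad nG_e=\sum_i\Phi(Y_{e,i}|U_{e,i}),\\
nc_e\ge\sum_iI(U_{e,i};Y_{e,i}).
\end{gathered}
\end{equation}
We prove (i)--(iii) up to vanishing terms. The bound on $|\mathcal U_e|$ then lets us pass to a convergent subsequence of pmfs.

\emph{Proof of (i).} Let $S_A$ denote the registers held in $A$. The information $I(M;S_A)$ starts at zero and, by Fano's inequality, ends at $nR-o(n)$ or more. It can grow only when a link entering $A$ acts, and it then grows by $I(M;Y|S_A)$. Summing over all uses of these links,
\begin{equation}\label{eq:info}
\sum I(M,S_A;Y)\ge nR-o(n).
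\end{equation}
Each term is at most $I(U_{e,i};Y_{e,i})$, which proves (i).

\emph{Free energy of a node set.} Now let $A$ be arbitrary. Let $S$ be the registers held in $A$, and $W$ those held outside. Include $M$ in one of the two, as specified below. Node operations do not increase $\Phi(S|W)$.

When a link turns $X$ into $Y$, list that symbol separately, so that the auxiliary variable is $U=(S,W)$. By \eqref{eq:chain}, the change in $\Phi$ is as follows.
\begin{itemize}
\item If both ends are outside $A$, it is at most zero.
\item If both ends are in $A$, it equals $\Phi(Y|U)-\Phi(X|U)$.
\item If the link enters $A$, it equals
\[
\Phi(S,Y|W)-\Phi(S|W,X)\le\Phi(Y|U).
\]
\item If the link leaves $A$, it equals
\begin{multline*}
\Phi(S|W,Y)-\Phi(S,X|W)\\=I(U;Y)-\Phi(X|U)-I(W;Y).
\end{multline*}
\end{itemize}
Let $\Delta\ge0$ be the sum of $I(W;Y)$ over all uses of links that leave $A$. Apart from $\Delta$, by \eqref{eq:avg}, an internal, entering or leaving link contributes in total at most $n(b_e-a_e)$, $n(b_e+c_e)$ or $-na_e$, respectively. Therefore
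\begin{equation}\label{eq:master}
\Phi_{\rm end}-\Phi_{\rm start}+\Delta\le n\sigma(A)+n(B_A-P_A),
\end{equation}
where $B_A$ and $P_A$ are the total load and the total supply in $A$.

\emph{Proof of (ii).} Include $M$ in $S$. Whether or not $s\in A$, we have $\Phi_{\rm start}=n(P_A+R)+o(n)$. Apply \eqref{eq:fano} to the event that $\hat M=M$ and all final stores in $A$ are full. Under $\gamma_Sp_W$, the variable $M$ is uniform and independent of everything else. Hence $\Phi_{\rm end}\ge n(B_A+R)-o(n)$, and \eqref{eq:master} gives (ii).

\emph{Proof of (iii).} Include $M$ in $W$. Since $s\notin A$, we have $\Phi_{\rm start}=nP_A+o(n)$. If $d\in A$, then $\hat M$ is uniform and independent of $M$ under $\gamma_Sp_W$. The same event gives $\Phi_{\rm end}\ge n(B_A+R)-o(n)$, and (iii) follows.

If $d\notin A$, the stores alone give $\Phi_{\rm end}\ge nB_A-o(n)$. Let $A'$ be the set of nodes from which $d$ can be reached by a directed path that avoids $A$. Then $d\in A'$ and $s\notin A'$, and every link that enters $A'$ comes from $A$. At each use of such a link, $W$ contains $(M,S_{A'})$. So \eqref{eq:info}, applied to $A'$, gives $\Delta\ge nR-o(n)$. Again (iii) follows from \eqref{eq:master}.

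\section*{Appendix C: Proof of the Outer Bound in Theorem~\ref{thm:approx}}

Let $(R,\mathbf B)\in\mathcal C$. The case $R=0$ is covered by the first claim of the theorem, so let $R>0$. Take the pmfs of Lemma~\ref{lem:cut}. The links with $c_e<R/(2N)$ have total capacity less than $R/2$. By (i) and the max-flow min-cut theorem, there is an acyclic flow $r\le c$ of value $R/2$ that avoids them. It satisfies $r_e\le R/2$.

Put $\rho=1/(4+2\ln N)$. We will apply Lemma~\ref{lem:pipe} to the flow $\rho r$ and the loads $\rho\mathbf B$. This gives $(\rho R/2,\rho\mathbf B)\in\mathcal S$, which implies \eqref{eq:approx} since loads can be lowered.

\emph{Reduction to prices.} The pairs $(\theta,w)$ with $\theta_e\in[0,1]$, $w_e\ge0$ and $w_e+\rho r_e\le\theta_ec_e$ form a nonempty polytope. By the separating hyperplane theorem, it suffices to show that, for each $\lambda\ge0$, some point of the polytope satisfies the $\lambda$-weighted sum of the constraints \eqref{eq:pipe}.

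Fix $\lambda$. Let $\pi_e^+$ and $\pi_e^-$ be the positive and negative parts of $\pi_e(\lambda)$, and define
\[
V=\sum_v\lambda_vP_v+\sum_e\pi_e^+,\qquad J=\sum_{e=(v,v')}r_e(\lambda_{v'}-\lambda_v)^+ .
\]
By (ii) and \eqref{eq:int},
\begin{equation}\label{eq:V}
\sum_v\lambda_vB_v+\sum_e\pi_e^-\le V .
\end{equation}
Choose $\theta_e=1$ if $\pi_e(\lambda)\ge0$, and $\theta_e=\rho$ otherwise. Choose $w_e=\theta_ec_e-\rho r_e$ if $\lambda_{v'}>\lambda_v$, and $w_e=0$ otherwise. Link $e$ then contributes $\theta_e\pi_e(\lambda)-\rho r_e(\lambda_{v'}-\lambda_v)^+$ to the weighted slack of \eqref{eq:pipe}. By \eqref{eq:V}, the whole weighted slack is at least $(1-\rho)V-\rho J$. It remains to prove that
\begin{equation}\label{eq:goal}
J\le(3+2\ln N)V .
\end{equation}

\emph{Compressing the prices.} Let $\bar c(t)$ and $\bar r(t)$ be the sums of $c_e$ and of $r_e$ over the links with $\lambda_v\le t<\lambda_{v'}$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz and nonincreasing, with $t\psi(t)$ nondecreasing. We claim that
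\begin{equation}\label{eq:test}
\int_0^\infty\bar c(t)\,t\,|\psi'(t)|\,dt\le V .
\end{equation}
Consider the prices $\phi_v=\lambda_v\psi(\lambda_v)$. If $\lambda_{v'}\le\lambda_v$, then $\phi_{v'}\le\phi_v$, and passivity gives $\pi_e(\phi)\le0$. If $\lambda_{v'}>\lambda_v$, then $\phi_{v'}\ge\phi_v$, and
\begin{align*}
\pi_e(\phi)&=\phi_{v'}G_e-\phi_vF_e\\
&=\psi(\lambda_v)\pi_e(\lambda)-\lambda_{v'}\big(\psi(\lambda_v)-\psi(\lambda_{v'})\big)G_e\\
&\le\pi_e^+-c_e\int_{\lambda_v}^{\lambda_{v'}}t\,|\psi'(t)|\,dt .
\end{align*}
By (ii) and \eqref{eq:int}, $\sum_v\phi_vP_v+\sum_e\pi_e(\phi)\ge0$. Since $\phi\le\lambda$, summing over the links proves \eqref{eq:test}.

\emph{Bounding the climb.} Fix any $V'>V$. Let $t_0=2V'/(NR)$ and $t_1=N^2t_0$, and define
\[
\mathcal T=\{t\ge t_0:\bar r(t)>0\},\qquad\Lambda=\int_{\mathcal T}\frac{dt}t .
\]
The set $\mathcal T$ is a finite union of bounded intervals. On it, $\bar c(t)\ge R/(2N)=V'/t_1$.

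First use \eqref{eq:test} with $\psi(t)=\min\{1,t_1/t\}$. This gives $\int_{\mathcal T\cap[t_1,\infty)}dt/t\le1$, and hence $\Lambda\le1+2\ln N$.

Next use
\[
\psi(t)=1-\frac1{1+\Lambda}\int_{\mathcal T\cap[0,t]}\frac{d\tau}\tau .
\]
This choice is admissible because $\psi\ge1/(1+\Lambda)\ge t|\psi'|$ almost everywhere. It gives $\int_{\mathcal T}\bar c(t)\,dt\le(1+\Lambda)V$.

Finally, $\bar r(t)\le\min\{NR/2,\bar c(t)\}$, so
\begin{align*}
J=\int_0^\infty\bar r(t)\,dt&\le\frac{NR}2\,t_0+\int_{\mathcal T}\bar c(t)\,dt\\
&\le V'+(2+2\ln N)V .
\end{align*}
Letting $V'\downarrow V$ proves \eqref{eq:goal}.

\end{document}
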